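\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Rate of Convergence of the Augmented Lagrangian Method for Nonlinear Semidefinite Nuclear Norm Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Wu showed that the augmented Lagrangian method for a nonlinear semidefinite program with a nuclear norm term converges locally with ratio $O(1/c)$, where $c$ is the penalty parameter. They assume constraint nondegeneracy and the strong second order sufficient condition, but not strict complementarity. We give a short proof of the whole theorem, including the uniqueness, Lipschitz continuity and semismoothness of the subproblem solution. The main step is to write the difference of two symmetric matrices with the eigenvectors of one on the left and those of the other on the right, which reduces the second order analysis to a scalar inequality. No generalized Jacobian, dual function or perturbation theorem is used. The proof also shows that the multiplier update is Lipschitz continuous with modulus $O(1/c)$ on a whole neighborhood of the optimal multiplier.

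\vskip 12pt \noindent \textbf{Key words}: augmented Lagrangian method, rate of convergence, nuclear norm, nonlinear semidefinite programming, strong second order sufficient condition.
\end{abstract}

\section{Introduction}

The nuclear norm is the usual convex substitute for the rank of a matrix \cite{Fazel}. Combining it with nonlinear equations and matrix inequalities leads to the problem
\begin{equation}\tag{SDNOP}
\min\ f(x)+\theta(F(x))\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in\Sy^p_+ .
\end{equation}
Here $\Sy^k$ is the space of symmetric $k\times k$ matrices with the trace inner product, $\Sy^k_+$ is its positive semidefinite cone, and $\theta=\|\cdot\|_*$ is the nuclear norm on $\Sy^q$. The mappings $f$, $F$, $h$, $g$ from $\R^n$ to $\R$, $\Sy^q$, $\R^m$, $\Sy^p$ are of class $C^2$. For $c>0$ and $y=(Y,\mu,\Gamma)\in\Sy^q\times\R^m\times\Sy^p$, the augmented Lagrangian is
\begin{equation}\label{AL}
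\begin{split}
L_c(x,y)={}&f(x)+\theta_c(F(x)+Y/c)-\frac{\|Y\|^2}{2c}+\ip{\mu}{h(x)}+\frac c2\|h(x)\|^2\\
&+\frac1{2c}\Big(\|\Pi_{\Sy^p_+}(\Gamma-cg(x))\|^2-\|\Gamma\|^2\Big),
\end{split}
\end{equation}
where $\Pi$ denotes metric projection and $\theta_c(X)=\min_{Z}\{\theta(Z)+\frac c2\|Z-X\|^2\}$.\footnote{The factor $1/2$ is missing from the displayed definition of the envelope in \cite{ZZW}, but the formulas used there are those of the standard envelope given here.} One step of the augmented Lagrangian method computes a local minimizer $x$ of $L_c(\cdot,y)$ and replaces $y$ by
\begin{equation}\label{update}
\Big(\nabla\theta_c(F(x)+Y/c),\ \ \mu+ch(x),\ \ \Pi_{\Sy^p_+}(\Gamma-cg(x))\Big).
\end{equation}

The method goes back to Hestenes \cite{Hestenes} and Powell \cite{Powell}. For nonlinear programming with strict complementarity, Bertsekas \cite{Bertsekas} obtained the ratio $O(1/c)$ by viewing one step as a perturbation of the Karush-Kuhn-Tucker (KKT) system. Sun, Sun and Zhang \cite{SSZ} obtained this ratio for nonlinear semidefinite programming without strict complementarity, and Zhang, Zhang and Wu \cite[Theorem 4.1]{ZZW} extended their theorem to (SDNOP). Both papers estimate the generalized Hessian of a local dual function block by block.

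Two other approaches are now available. The first deduces the rate from an error bound for the KKT system; see Fern\'andez and Solodov \cite{FS}, Kanzow and Steck \cite{KS}, and Hang and Sarabi \cite{HS}. It works under weaker hypotheses, which do not make the subproblem solution a Lipschitz function of the multiplier. For matrix problems it rests on the second order theory of $C^2$-cone reducible sets or $C^2$-decomposable functions. The second approach, due to Rockafellar \cite{R1,R2}, identifies the method locally with a proximal point algorithm under strong variational sufficiency. The equivalence of that property with the strong second order sufficient condition was proved by Wang et al.\ \cite{WDZZ} for semidefinite programs, and by Mordukhovich, Tang and Wang \cite{MTW} for a class that includes the nuclear norm. This theory uses quadratic bundles and generalized Jacobians of proximal mappings. Closely related are the characterizations of strong regularity by Sun \cite{Sun06} and by Cui and Ding \cite{CD}.

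Our purpose is to prove all of \cite[Theorem 4.1]{ZZW} without these theories. Their place is taken by one elementary statement, Lemma \ref{key}. It bounds the monotonicity of a normal cone mapping from below by a truncated curvature term, and it treats the nuclear norm, the equations and the semidefinite constraint at once. The only result we import beyond textbook material is the semismoothness of $\Pi_{\Sy^k_+}$ \cite{SS02}, and it is needed only for the semismoothness assertion of the theorem.

Several of the ideas are borrowed. The perturbed KKT system is used as in \cite{Bertsekas,FS,KS}. Inequality \eqref{C1} below is a monotonicity form of strong variational sufficiency \cite{R1}, and the compactness argument in its proof is the one behind the Finsler-Debreu lemma \cite{Debreu}. Computing in two eigenbases is the matrix case of the double operator integrals of Birman and Solomyak \cite{BS}, familiar from Frobenius norm estimates for matrix functions. The last step in the proof of Theorem \ref{general} is a special case of the semismooth implicit function theorem \cite{Sun01}, which we prove directly.

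Section \ref{sec2} derives the rate from two inequalities. Section \ref{sec3} contains the lemma and the hypotheses on (SDNOP). Section \ref{sec4} verifies the two inequalities and states the main theorem, and Section \ref{sec5} concludes.

\section{A general result on the rate of convergence}\label{sec2}

Let $\Omega$ be a nonempty closed convex subset of a Euclidean space $\Y$, with normal cone mapping $N_\Omega$. Let $f:\R^n\to\R$ and $G:\R^n\to\Y$ be of class $C^2$. For the problem of minimizing $f(x)+\sup_{z\in\Omega}\ip{z}{G(x)}$, put
\begin{equation}\label{ALgen}
L(x,z)=f(x)+\ip{z}{G(x)},\qquad L_c(x,y)=\max_{z\in\Omega}\Big\{L(x,z)-\frac1{2c}\|z-y\|^2\Big\}.
\end{equation}
Completing the square shows that the maximizer is $\Pi_\Omega(y+cG(x))$ and that
\[
L_c(x,y)=f(x)+\frac1{2c}\Big(\|y+cG(x)\|^2-\operatorname{dist}^2(y+cG(x),\Omega)-\|y\|^2\Big).
\]
Hence $L_c$ is of class $C^1$, and
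\begin{equation}\label{Phi}
\Phi(x,y):=\nabla_xL_c(x,y)=\nabla_xL\big(x,\Pi_\Omega(y+cG(x))\big).
\end{equation}

Call a triple $(x,u,z)\in\R^n\times\Y\times\Omega$ \emph{admissible} if $u\in N_\Omega(z)$, and define its \emph{residuals} by
\[
v=\nabla_xL(x,z),\qquad r=G(x)-u .
\]
Fix a KKT point $(\bar x,\bar y)$ and put $\bar u=G(\bar x)$. The KKT conditions say that $(\bar x,\bar u,\bar y)$ is admissible with zero residuals. For two admissible triples $(x,u,z)$ and $(\tilde x,\tilde u,\tilde z)$ we write $\Delta x=x-\tilde x$, $\Delta r=r-\tilde r$, and so on, and we set
\[
s=\big(\|\Delta x\|^2+\|\Delta r\|^2\big)^{1/2}.
\]
In this section we assume that there are positive numbers $\eta,c_0,\kappa$ and a neighborhood $\mathcal N$ of $(\bar x,\bar u,\bar y)$ such that any two admissible triples in $\mathcal N$ satisfy
\begin{align}
\eta s^2&\le\ip{\Delta v}{\Delta x}-\ip{\Delta z}{\Delta r}+c_0\|\Delta r\|^2,\tag{C1}\label{C1}\\
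\|\Delta z\|&\le\kappa\,(s+\|\Delta v\|).\tag{C2}\label{C2}
\end{align}

Recall that a locally Lipschitz, directionally differentiable mapping $\Psi$ on an open set is semismooth at $\tilde a$ if and only if
\begin{equation}\label{ss}
\Psi(a)-\Psi(\tilde a)-\Psi'(a;a-\tilde a)=o(\|a-\tilde a\|)\quad\text{as }a\to\tilde a .
\end{equation}
Mappings of class $C^1$ are semismooth, and so are sums and compositions of semismooth mappings; see \cite[Section 7.4]{FP}. Below, the ball $\B_\varepsilon(\bar x)$ is closed and the ball $\B_\delta(\bar y)$ is open.

\begin{theorem}\label{general}
Assume \eqref{C1} and \eqref{C2}, and let $\varrho=(1+\kappa)(\kappa+c_0)/\eta$. For each $c>c_0$ there are $\varepsilon,\delta>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] For $y\in\B_\delta(\bar y)$, the function $L_c(\cdot,y)$ has a unique minimizer $x_c(y)$ over $\B_\varepsilon(\bar x)$. It lies in the interior of this ball, and $x_c(\bar y)=\bar x$.
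\item[\rm(ii)] The update $y_c(y)=\Pi_\Omega(y+cG(x_c(y)))$ satisfies $y_c(\bar y)=\bar y$, and for all $y,\tilde y\in\B_\delta(\bar y)$,
\[
\|x_c(y)-x_c(\tilde y)\|+\|y_c(y)-y_c(\tilde y)\|\le\frac{\varrho}{c-c_0}\,\|y-\tilde y\| .
\]
\item[\rm(iii)] If $\Pi_\Omega$ is semismooth everywhere, then $x_c$ is semismooth on $\B_\delta(\bar y)$.
\end{itemize}
\end{theorem}

\begin{proof}
To a pair $(x,y)$ attach the triple $(x,u,z)$ given by
\[
z=\Pi_\Omega(y+cG(x)),\qquad u=(y+cG(x)-z)/c .
\]
It is admissible, with residuals $v=\Phi(x,y)$ and $r=(z-y)/c$. It depends continuously on $(x,y)$, and it equals $(\bar x,\bar u,\bar y)$ at $(\bar x,\bar y)$ because $c\bar u\in N_\Omega(\bar y)$. Choose $\varepsilon$ and $\delta$ so that it lies in $\mathcal N$ for all $(x,y)\in\B_\varepsilon(\bar x)\times\B_\delta(\bar y)$. Since $\Phi(\bar x,\bar y)=0$, we may decrease $\delta$ so that also $\|\Phi(\bar x,y)\|<\eta\varepsilon$ on $\B_\delta(\bar y)$. For two such pairs $(x,y)$ and $(\tilde x,\tilde y)$, substituting $\Delta z=\Delta y+c\Delta r$ into \eqref{C1} gives
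\begin{equation}\label{basic}
\eta s^2+(c-c_0)\|\Delta r\|^2\le\ip{\Delta v}{\Delta x}-\ip{\Delta y}{\Delta r}.
\end{equation}

(i) With $\Delta y=0$, inequality \eqref{basic} yields
\begin{equation}\label{mono}
\eta\|x-\tilde x\|^2\le\ip{\Phi(x,y)-\Phi(\tilde x,y)}{x-\tilde x}.
\end{equation}
Thus $L_c(\cdot,y)$ is strongly convex on $\B_\varepsilon(\bar x)$ and has a unique minimizer $x=x_c(y)$ there. Optimality gives $\ip{\Phi(x,y)}{x-\bar x}\le0$, so \eqref{mono} with $\tilde x=\bar x$ gives $\|x-\bar x\|\le\|\Phi(\bar x,y)\|/\eta<\varepsilon$. This proves (i), and shows that $\Phi(x_c(y),y)=0$ and $y_c(\bar y)=\bar y$.

(ii) Take $x=x_c(y)$ and $\tilde x=x_c(\tilde y)$, so that $\Delta v=0$ and $\Delta z=y_c(y)-y_c(\tilde y)$. By \eqref{C2}, $\|\Delta z\|\le\kappa s$. Then \eqref{C1} gives $\eta s^2\le(\kappa+c_0)\,s\,\|\Delta r\|$, while \eqref{basic} gives $(c-c_0)\|\Delta r\|\le\|\Delta y\|$. Therefore
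\[
\|\Delta x\|+\|\Delta z\|\le(1+\kappa)s\le\varrho\|\Delta r\|\le\frac{\varrho}{c-c_0}\|\Delta y\| .
\]

(iii) By \eqref{Phi}, $\Phi$ is semismooth. Put $a(y)=(x_c(y),y)$, so that $\Phi(a(y))=0$. Taking difference quotients in \eqref{mono}, we obtain for all $d,\tilde d\in\R^n$ and $e\in\Y$ that
\begin{equation}\label{dmono}
\eta\|d-\tilde d\|\le\big\|\Phi'(a(y);(d,e))-\Phi'(a(y);(\tilde d,e))\big\| .
\end{equation}
By (ii), the quotients $(x_c(y+te)-x_c(y))/t$ are bounded as $t\downarrow0$. Since $\Phi$ is locally Lipschitz, each of their cluster points $d$ solves $\Phi'(a(y);(d,e))=0$. By \eqref{dmono} this equation has at most one solution, so $x_c'(y;e)$ exists and solves it. Now fix $\tilde y$ and let $y\to\tilde y$. Using in turn \eqref{dmono} with $e=y-\tilde y$, property \eqref{ss} for $\Phi$, and (ii), we get
\[
\eta\|x_c(y)-x_c(\tilde y)-x_c'(y;y-\tilde y)\|\le\|\Phi'(a(y);a(y)-a(\tilde y))\|=o(\|a(y)-a(\tilde y)\|)=o(\|y-\tilde y\|).
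\]
This is \eqref{ss} for $x_c$.
\end{proof}

\section{Spectral analysis for SDNOP}\label{sec3}

For a closed interval $\I$, let $\Omega_\I$ be the set of symmetric matrices of a given order whose eigenvalues all lie in $\I$. We regard an element of $\Y=\Sy^q\times\R^m\times\Sy^p$ as a list of $m+2$ symmetric blocks, $m$ of them of order one. Products of such lists are taken blockwise, and $\|\cdot\|$ is the Frobenius norm. From now on,
\[
G=(F,h,-g),\qquad \Omega=\Omega_{[-1,1]}\times(\Omega_\R)^m\times\Omega_{[0,\infty)}=\Omega_{[-1,1]}\times\R^m\times\Sy^p_+ .
\]
The nuclear norm is the support function of $\Omega_{[-1,1]}$. Hence
\[
\theta_c(X)=\max_{Z\in\Omega_{[-1,1]}}\Big\{\ip ZX-\frac{\|Z\|^2}{2c}\Big\},\qquad \nabla\theta_c(X)=\Pi_{\Omega_{[-1,1]}}(cX).
\]
It follows that \eqref{ALgen} coincides with \eqref{AL}, and that the update \eqref{update} is $\Pi_\Omega(y+cG(x))$. For $\bar y=(\bar Y,\bar\mu,\bar\Gamma)$, the inclusion $G(\bar x)\in N_\Omega(\bar y)$ says that
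\[
\bar Y\in\partial\theta(F(\bar x)),\quad h(\bar x)=0,\quad g(\bar x)\succeq0,\quad\bar\Gamma\succeq0,\quad\ip{\bar\Gamma}{g(\bar x)}=0 .
\]
So the KKT points of Section \ref{sec2} are those of (SDNOP). We fix one, $(\bar x,\bar y)$, and write
\[
\bar u=G(\bar x),\qquad J=\D G(\bar x),\qquad A=\nabla^2_{xx}L(\bar x,\bar y).
\]

\subsection{Two-point properties of $N_\Omega$}

Consider a single block, with interval $\I$. Let $M=\sum_i\xi_ip_ip_i^T$ with $(p_i)$ an orthonormal basis, and put $w_i=\Pi_\I(\xi_i)$ and $z=\sum_iw_ip_ip_i^T$. Then $z=\Pi_{\Omega_\I}(M)$. Indeed, every $Z\in\Omega_\I$ has $p_i^TZp_i\in\I$, so
\[
\ip{M-z}{Z-z}=\sum_i(\xi_i-w_i)(p_i^TZp_i-w_i)\le0 .
\]
Since $u\in N_{\Omega_\I}(z)$ means $z=\Pi_{\Omega_\I}(u+z)$, every such pair $(u,z)$ has the form
\begin{equation}\label{diag}
u=\sum_i\lambda_ip_ip_i^T,\qquad z=\sum_iw_ip_ip_i^T,\qquad\lambda_i\in N_\I(w_i).
\end{equation}

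Write each block of $(\bar u,\bar y)$ in this way, with data $\bar\lambda_i,\bar w_i,\bar p_i$, and define the weights
\[
\omega_{ij}=\begin{cases}
\dfrac{\bar w_i-\bar w_j}{\bar\lambda_i-\bar\lambda_j}&\text{if }\bar\lambda_i\ne\bar\lambda_j,\\[3mm]
0&\text{if }\bar\lambda_i=\bar\lambda_j\text{ and }\bar w_i=\bar w_j\text{ is an endpoint of }\I,\\[1mm]
+\infty&\text{otherwise.}
\end{cases}
\]
They are nonnegative because $N_\I$ is monotone. For one block $H$, the \emph{curvature term} is
\[
\Upsilon(H)=\sum_{i,j}\omega_{ij}H_{ij}^2,\qquad H_{ij}=\bar p_i^TH\bar p_j,
\]
with the convention $\infty\cdot0=0$. For $H\in\Y$, $\Upsilon(H)$ is the sum of these terms over the blocks.

\begin{lemma}\label{key}
Let $u\in N_\Omega(z)$ and $\tilde u\in N_\Omega(\tilde z)$.
\begin{itemize}
\item[\rm(i)] We have $\|u\,\Delta z\|\le(\|z\|+\|\tilde z\|)\,\|\Delta u\|$.
\item[\rm(ii)] There are quadratic forms $\Upsilon_t\ge0$ on $\Y$, depending only on $t>0$ and $(\bar u,\bar y)$, which increase pointwise to $\Upsilon$ as $t\uparrow\infty$ and satisfy, for each fixed $t$,
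\[
\ip{\Delta u}{\Delta z}\ge\Upsilon_t(\Delta u)+o(\|\Delta u\|^2)\quad\text{as }(u,z),(\tilde u,\tilde z)\to(\bar u,\bar y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat one block. Write both pairs as in \eqref{diag}. The matrices $p_i\tilde p_j^T$ form an orthonormal basis of the space of square matrices, and in this basis
\begin{equation}\label{two}
p_i^T\Delta u\,\tilde p_j=(\lambda_i-\tilde\lambda_j)\,p_i^T\tilde p_j,\qquad
p_i^T\Delta z\,\tilde p_j=(w_i-\tilde w_j)\,p_i^T\tilde p_j .
\end{equation}
Any scalars $\lambda\in N_\I(w)$ and $\tilde\lambda\in N_\I(\tilde w)$ satisfy $\lambda(w-\tilde w)\ge0\ge\tilde\lambda(w-\tilde w)$, whence
\begin{equation}\label{scalar}
0\le\lambda(w-\tilde w)\le(\lambda-\tilde\lambda)(w-\tilde w).
\end{equation}

(i) By \eqref{two} and \eqref{scalar},
\[
|p_i^Tu\,\Delta z\,\tilde p_j|=|\lambda_i(w_i-\tilde w_j)\,p_i^T\tilde p_j|\le|w_i-\tilde w_j|\;|p_i^T\Delta u\,\tilde p_j| .
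\]
Use $|w_i-\tilde w_j|\le\|z\|+\|\tilde z\|$, square, and sum over $i,j$.

(ii) Let $\chi:\I\to[0,1]$ be a continuous function that vanishes exactly at the endpoints of $\I$. Split any real numbers $\xi,\tilde\xi$ as $\xi=\lambda+w$ and $\tilde\xi=\tilde\lambda+\tilde w$, where $w=\Pi_\I(\xi)$ and $\tilde w=\Pi_\I(\tilde\xi)$, and set
\[
k_t(\xi,\tilde\xi)=\frac{|w-\tilde w|+\chi(w)\chi(\tilde w)}{|\lambda-\tilde\lambda|+1/t}.
\]
This is a continuous nonnegative function on $\R^2$. If $\lambda\ne\tilde\lambda$, then one of these two numbers is nonzero, so one of $w,\tilde w$ is an endpoint and $\chi(w)\chi(\tilde w)=0$. Together with \eqref{scalar}, this gives
\begin{equation}\label{kernel}
(\lambda-\tilde\lambda)(w-\tilde w)\ge k_t(\xi,\tilde\xi)\,(\lambda-\tilde\lambda)^2 .
\end{equation}
It also shows, by inspection of the three cases defining $\omega_{ij}$, that
\begin{equation}\label{limit}
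k_t(\bar\lambda_i+\bar w_i,\bar\lambda_j+\bar w_j)\uparrow\omega_{ij}\quad\text{as }t\uparrow\infty .
\end{equation}

For symmetric matrices $M=\sum_i\xi_ip_ip_i^T$, $\tilde M=\sum_j\tilde\xi_j\tilde p_j\tilde p_j^T$ and $H$, put
\[
Q_t(M,\tilde M;H)=\sum_{i,j}k_t(\xi_i,\tilde\xi_j)\,(p_i^TH\tilde p_j)^2 .
\]
This sum is independent of the choice of eigenbases and is continuous in $(M,\tilde M,H)$. To see this, replace $k_t$ by a monomial $\xi^a\tilde\xi^{\,b}$. The sum then equals $\operatorname{tr}(M^aH\tilde M^bH)$, so the claim holds for polynomial kernels. Changing the kernel by at most $\epsilon$ changes the sum by at most $\epsilon\|H\|^2$, so the claim for $k_t$ follows from the Weierstrass approximation theorem on compact squares.

Define $\Upsilon_t(H)=Q_t(\bar u+\bar y,\bar u+\bar y;H)$. By \eqref{limit}, $\Upsilon_t\uparrow\Upsilon$. By \eqref{two} and \eqref{kernel},
\[
\ip{\Delta u}{\Delta z}=\sum_{i,j}(\lambda_i-\tilde\lambda_j)(w_i-\tilde w_j)(p_i^T\tilde p_j)^2\ge Q_t(u+z,\tilde u+\tilde z;\Delta u).
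\]
The right side equals $\Upsilon_t(\Delta u)+o(\|\Delta u\|^2)$, because $Q_t$ is continuous and is a quadratic form in its last argument.
\end{proof}

\subsection{Assumptions for (SDNOP)}

Let $\mathcal T$ be the subspace of all $H\in\Y$ such that, in each block, $H_{ij}=0$ whenever $\bar\lambda_i=\bar\lambda_j=0$.

\medskip\noindent\textbf{Assumption A1} (constraint nondegeneracy). $J\R^n+\mathcal T=\Y$.

\medskip\noindent\textbf{Assumption A2} (strong second order sufficient condition). For every $d\ne0$,
\[
\ip{d}{Ad}+\Upsilon(Jd)>0 .
\]

These are the hypotheses (sdnop-A1) and (sdnop-A2) of \cite{ZZW} in block notation. For A1 this is immediate; the sign of $g$ is immaterial because $\mathcal T$ is a product of subspaces. For A2 we list the contributions to $\Upsilon(Jd)$, noting that $\omega_{ij}=\infty$ only if $\bar\lambda_i=\bar\lambda_j=0$. This comparison is not used in the proofs.
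\begin{itemize}
\item The blocks of $h$ contribute $0$ if $\D h(\bar x)d=0$, and $+\infty$ otherwise.

\item In the block of $g$, let $H=\D g(\bar x)d$, $\alpha=\{i:\bar w_i>0\}$, $\beta=\{i:\bar w_i=\bar\lambda_i=0\}$ and $\gamma=\{i:\bar\lambda_i<0\}$. The contribution is finite exactly when $H_{\alpha\alpha}=0$ and $H_{\alpha\beta}=0$. It then equals
\[
2\sum_{i\in\alpha,\,j\in\gamma}\frac{\bar w_i}{|\bar\lambda_j|}H_{ij}^2=2\ip{\bar\Gamma}{Hg(\bar x)^\dagger H}.
\]

\item In the block of $F$, let $H=\D F(\bar x)d$. Split $b=\{i:\bar\lambda_i=0\}$ into $b_U$, $b_S$, $b_L$ according as $\bar w_i=1$, $|\bar w_i|<1$, $\bar w_i=-1$. The contribution is finite exactly when $H_{b_Sb}=0$ and $H_{b_Ub_L}=0$. It then equals
\[
2\sum_{\bar\lambda_i\ne\bar\lambda_j}\frac{\bar w_i}{\bar\lambda_i-\bar\lambda_j}H_{ij}^2=-\ip{\bar Y}{W},\qquad W=2\sum_kP_kH(F(\bar x)-\varpi_kI)^\dagger HP_k,
\]
where the $\varpi_k$ are the distinct eigenvalues of $F(\bar x)$ and the $P_k$ are its spectral projectors. This is the term denoted by $-\psi^*(\bar Y)$ in \cite{ZZW}; see the first formula of Corollary 3.2 there.\footnote{There $\psi=\theta''(F(\bar x);H,\cdot)$, and the formula is derived for critical directions $H$. If $\psi^*$ is read literally as a conjugate for the other directions too, the hypothesis of \cite{ZZW} still implies A2: the expression for $\theta''$ in \cite[Lemma 3.3]{ZZW} gives $\psi(W)=0$, so $-\psi^*(\bar Y)\le-\ip{\bar Y}{W}$.}
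\end{itemize}
Thus $\Upsilon(Jd)$ is finite precisely on the subspace $\operatorname{app}(\bar Y,\bar\mu,\bar\Gamma)$ of \cite{ZZW}, and on that subspace A2 is the inequality assumed there.

\section{The augmented Lagrangian method for SDNOP}\label{sec4}

Each assumption supplies one of the two inequalities of Section \ref{sec2}. In the next two proofs, $o(\cdot)$ and $O(\cdot)$ refer to two admissible triples that both tend to $(\bar x,\bar u,\bar y)$. Since $G$ is of class $C^1$,
\begin{equation}\label{du}
\Delta u=G(x)-G(\tilde x)-\Delta r=J\Delta x-\Delta r+o(s),
\end{equation}
and in particular $\Delta u=O(s)$.

\begin{prop}\label{p1}
Under Assumption A2, there are $\eta,c_0>0$ such that \eqref{C1} holds near $(\bar x,\bar u,\bar y)$.
\end{prop}

\begin{proof}
Consider the quadratic forms
\[
\phi_t(d,e)=\ip d{Ad}+\Upsilon_t(Jd-e)+t\|e\|^2,\qquad(d,e)\in\R^n\times\Y .
\]
They are nondecreasing in $t$. At each $(d,e)\ne0$ their limit as $t\to\infty$ is positive: it is $+\infty$ if $e\ne0$, and A2 applies if $e=0$. The nested open sets $\{\phi_t>0\}$ therefore cover the unit sphere, and by compactness one of them contains it. Hence $\phi_{c_0}(d,e)\ge2\eta(\|d\|^2+\|e\|^2)$ for some $c_0,\eta>0$.

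By Taylor's formula and the continuity of $\nabla^2_{xx}L$,
\begin{align*}
\ip{v}{\Delta x}&=L(x,z)-L(\tilde x,z)+\tfrac12\ip{\Delta x}{A\Delta x}+o(s^2),\\
-\ip{\tilde v}{\Delta x}&=L(\tilde x,\tilde z)-L(x,\tilde z)+\tfrac12\ip{\Delta x}{A\Delta x}+o(s^2).
\end{align*}
The four terms involving $L$ add up to $\ip{\Delta z}{G(x)-G(\tilde x)}=\ip{\Delta z}{\Delta u+\Delta r}$. Adding the two lines and then using Lemma \ref{key}(ii) and \eqref{du}, we find
\begin{align*}
\ip{\Delta v}{\Delta x}-\ip{\Delta z}{\Delta r}+c_0\|\Delta r\|^2
&=\ip{\Delta x}{A\Delta x}+\ip{\Delta u}{\Delta z}+c_0\|\Delta r\|^2+o(s^2)\\
&\ge\phi_{c_0}(\Delta x,\Delta r)+o(s^2).
\end{align*}
The last expression is at least $\eta s^2$ when both triples are close enough to $(\bar x,\bar u,\bar y)$.
\end{proof}

\begin{prop}\label{p2}
Under Assumption A1, there is $\kappa>0$ such that \eqref{C2} holds near $(\bar x,\bar u,\bar y)$.
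\end{prop}

\begin{proof}
Suppose that $e\in\Y$ satisfies $J^*e=0$ and $\bar ue=0$. In each block $\bar\lambda_ie_{ij}=0$, so by symmetry $e_{ij}=0$ unless $\bar\lambda_i=\bar\lambda_j=0$. Thus $e$ is orthogonal to both $\mathcal T$ and $J\R^n$, and A1 gives $e=0$. The linear map $e\mapsto(\D G(x)^*e,\,ue)$ is therefore injective at $(x,u)=(\bar x,\bar u)$, and hence uniformly bounded below for $(x,u)$ nearby. This gives
\[
\|\Delta z\|=O\big(\|\D G(x)^*\Delta z\|+\|u\,\Delta z\|\big).
\]
For the first term,
\[
\D G(x)^*\Delta z=\Delta v-\big(\nabla_xL(x,\tilde z)-\nabla_xL(\tilde x,\tilde z)\big)=\Delta v+O(s).
\]
The second term is $O(s)$ by Lemma \ref{key}(i) and \eqref{du}.
\end{proof}

We can now state the theorem of Zhang, Zhang and Wu, with its estimates in two-point form.

\begin{theorem}\label{main}
Let $(\bar x,\bar y)$, with $\bar y=(\bar Y,\bar\mu,\bar\Gamma)$, be a KKT point of {\rm(SDNOP)} at which Assumptions A1 and A2 hold. Then there are constants $\bar c,\varrho_1,\varrho_2>0$ with the following property. For each $c\ge\bar c$ there are $\varepsilon,\delta>0$ such that, for every $y=(Y,\mu,\Gamma)\in\B_\delta(\bar y)$, the problem
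\[
\min\ L_c(x,y)\quad\text{\rm s.t.}\quad x\in\B_\varepsilon(\bar x)
\]
has a unique solution $x_c(y)$, which is interior to the ball. The mapping $x_c$ is Lipschitz continuous on $\B_\delta(\bar y)$ and semismooth at each of its points. If $y_c(y)$ denotes the update \eqref{update} at $x=x_c(y)$, then
\[
\|x_c(y)-\bar x\|\le\frac{\varrho_1}{c}\|y-\bar y\|,\qquad\|y_c(y)-\bar y\|\le\frac{\varrho_2}{c}\|y-\bar y\| .
\]
More generally, $x_c$ and $y_c$ are Lipschitz continuous on $\B_\delta(\bar y)$ with constants $\varrho_1/c$ and $\varrho_2/c$.
\end{theorem}

\begin{proof}
Propositions \ref{p1} and \ref{p2} give \eqref{C1} and \eqref{C2}. The projection onto the positive semidefinite cone is semismooth everywhere \cite{SS02}. So is $\Pi_\Omega$, because
\[
\Pi_{\Omega_{[-1,1]}}(M)=M-\Pi_{\Sy^q_+}(M-I)+\Pi_{\Sy^q_+}(-M-I).
\]
Apply Theorem \ref{general}, and take $\bar c=2c_0$ and $\varrho_1=\varrho_2=2\varrho$, noting that $c-c_0\ge c/2$ for $c\ge\bar c$.
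\end{proof}

As in \cite{ZZW}, the constants $\bar c,\varrho_1,\varrho_2$ are independent of $c$ and are expressed through auxiliary numbers whose existence follows from the hypotheses. If $c\ge\bar c$ and $c>\varrho_2$, then $y_c$ is a contraction of $\B_\delta(\bar y)$ into itself. From any starting point in this ball, the multipliers $y^{k+1}=y_c(y^k)$ converge to $\bar y$ Q-linearly with ratio at most $\varrho_2/c$, and the points $x^k=x_c(y^k)$ converge to $\bar x$ R-linearly.

\section{Conclusions}\label{sec5}

The local behavior of the augmented Lagrangian method for (SDNOP) follows from two inequalities in which the penalty parameter does not appear. The strong second order sufficient condition gives \eqref{C1}, and constraint nondegeneracy gives \eqref{C2}. Both come from the identities \eqref{two}, which compare two points directly. Since the rate is obtained without differentiating a projection, the failure of strict complementarity needs no separate treatment. The argument applies in the same way to any finite product of sets $\Omega_\I$, and so covers several nuclear norm terms and several semidefinite constraints.

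\end{document}
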